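\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ns}{n^{\mathrm{s}}}

\begin{document}

\title{Channel-Aware Age of Information Within an Additive Constant of Optimal under Full CSI, and a Worst-Case Tight Remainder Without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Channel-Aware Age of Information (CA-AoI) problem of Dedhia and Moharir. One of $n$ sensors may transmit in each slot. The ON-OFF channels are independent across sensors and slots, with known ON probabilities $p_i$. Normalize the weights $w_i$ to sum to one. Let $S$ be the sum of $\sqrt{w_ip_i}$ over the sensors with channel state information (CSI) and of $\sqrt{w_i}$ over the rest. We show that the minimum average weighted CA-AoI is $S^2/2$, up to an explicit remainder.

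If all sensors have CSI, the remainder is at most an absolute constant, for every $n$ and all weights and ON probabilities. An explicit policy attains this accuracy, whereas the previously proposed index policy can lose a factor of order $\sqrt n$. With partial or no CSI, the ratio of the cost of our policy to the optimum tends to one as $S\to\infty$, uniformly in all parameters. Without CSI the remainder cannot be a constant: we give systems in which the optimum exceeds $S^2/2$ by $\Theta(n^{1/6})$, which matches our upper bound on those systems.
\end{abstract}

\section{Introduction}

A monitoring station that collects measurements over a shared wireless medium has to decide, slot by slot, which sensor to hear from. The Age of Information (AoI) charges a sensor for every slot since its last delivery, including slots in which no delivery was possible. Dedhia and Moharir \cite{DM} proposed the Channel-Aware Age of Information (CA-AoI), which counts only the slots in which the sensor's channel was ON.

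For systems with, without and with partial channel state information (CSI), they gave lower bounds on the weighted average CA-AoI, index policies and randomized policies. These results do not determine the optimal cost, even to within a constant factor. The evidence for the index policies comes from simulations, and the authors note that their lower bounds might be tightened.

In this work we find the leading term of the optimal cost in all three cases, and we bound the remainder for every finite system. The main difficulty is achievability. To approach the lower bound, a policy has to serve the sensors at nearly regular intervals while wasting very few slots. These intervals may differ by many orders of magnitude. A sensor with CSI may be OFF when its turn comes, and a sensor without CSI may need a very long sequence of attempts. We deal with both effects by running the sensors independently in a virtual time, and then reproducing the resulting order of transmissions, exactly in distribution, on the real channel.

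\subsection{Our Contributions}

All results are for the model of \cite{DM}: one transmission per slot, and ON-OFF channels with known statistics that are independent across sensors and slots. Let $n^+$ and $n^-$ be the sets of sensors with and without CSI, and put
\begin{equation}\label{eq:S}
S=\sum_{i\in n^+}\sqrt{w_ip_i}+\sum_{i\in n^-}\sqrt{w_i},\qquad W=\sum_i w_i .
\end{equation}
\begin{itemize}
\item[--] Every policy costs at least $(S^2-W)/2$ (Theorem~\ref{th:lower}). This implies both lower bounds of \cite{DM}. When all ON probabilities equal $p$, it is $1/p$ times those bounds.
\item[--] With CSI, the index policy of \cite{DM} can cost $\Omega(\sqrt n)$ times the optimum (Theorem~\ref{th:index}).
\item[--] Our main result is a policy that costs at most $S^2/2+250\,\mathcal E$, for an explicit remainder $\mathcal E$ (Theorem~\ref{th:main}). If all sensors have CSI, then $\mathcal E=W$, so for normalized weights the policy is within an absolute additive constant of optimal. In every CSI model its ratio to the optimum tends to one as $W/S^2\to0$.
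\item[--] The remainder is tight in the worst case. On a family of systems without CSI, the optimum exceeds $S^2/2$ by $\Theta(\mathcal E)=\Theta(n^{1/6}W)$ (Theorem~\ref{th:sharp}).
\end{itemize}

\subsection{Related Work}

The closest work is \cite{DM}. Its lower bounds adapt an argument of Kadota et al.\ \cite{Kadota} for AoI, and ours is a refinement of the same argument. For average AoI without CSI, a stationary randomized policy is within a factor two of optimal \cite{TalakGeneral}. Policies with quadratic age weights are within a factor four, with or without CSI \cite{TalakCSI,TalakNoCSI}. The last two papers also give additive guarantees, but for peak age, which depends only on the delivery rates and not on the regularity of the deliveries. In \cite{Maatouk}, the optimality of the Whittle index policy for AoI is studied with fixed classes of users, as the numbers of users and channels grow in proportion. Our bounds are for one transmission per slot and need no class structure.

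When all channels are always ON, CA-AoI is AoI minus one, and the problem is that of periodic broadcast scheduling. For this case a $9/8$-approximation \cite{BBNS}, an approximation scheme \cite{KSY}, and schedules that are nearly optimal when all shares are small \cite{BNP} are known. Our contribution concerns unreliable channels.

Our policy borrows three ideas. Virtual time comes from fair queueing \cite{DKS}. Independent sleep timers were used in \cite{Bedewy} to minimize peak age under energy constraints. The service rates that are feasible with observed ON-OFF channels go back to \cite{TE}, and we realize them with priority lists through a theorem of Edmonds \cite{Edmonds}.

\section{Setting}

\subsection{Communication and Channel Model}

There are $n$ sensors, and each always has a fresh measurement. We write $a_i(t)=1$ if sensor $i$ is scheduled in slot $t$ and $a_i(t)=0$ otherwise, and we require $\sum_i a_i(t)\le1$. The channel states $\Lambda_i(t)\in\{0,1\}$ are mutually independent, with $\Prob(\Lambda_i(t)=1)=p_i\in(0,1]$. The scheduler knows the $p_i$. A delivery occurs when $a_i(t)\Lambda_i(t)=1$.

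\subsection{CSI Models}

Before deciding in slot $t$, the scheduler sees $\Lambda_i(t)$ for $i\in n^+$, but not for $i\in n^-$. The system is \emph{with CSI} if $n^-$ is empty, \emph{without CSI} if $n^+$ is empty, and \emph{with partial CSI} otherwise. Deliveries are acknowledged.

Our lower bounds hold even if the scheduler also learns all past channel states. Our policy does not use this extra information. The results therefore hold whether or not it is available.

We call a sensor \emph{available} in a slot unless its channel is known to be OFF. Let $b_i$ be the probability that sensor $i$ is available, and let $q_i=p_i/b_i$ be its success probability when it is available and scheduled. Thus
\[
(b_i,q_i)=(p_i,1)\ \text{ for } i\in n^+,\qquad (b_i,q_i)=(1,p_i)\ \text{ for } i\in n^- .
\]

\subsection{Metric and Objective}

The CA-AoI starts at $X_i(1)=0$. In a slot with $\Lambda_i(t)=0$ it does not change. In a slot with $\Lambda_i(t)=1$ it becomes $X_i(t+1)=(1-a_i(t))(X_i(t)+1)$. For weights $w_i>0$, the cost of a policy $\pi$ and the optimal cost are
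\[
J^\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i w_i\,\E_\pi X_i(t),\qquad J^*=\inf_\pi J^\pi .
\]
Policies may be randomized and history dependent. In addition to \eqref{eq:S}, we use
\begin{equation}\label{eq:x}
x_i=\frac{\sqrt{w_ib_i}}{S},\qquad P=\sum_iw_ip_i,\qquad \epsilon=\frac{W}{S^2}=\sum_i\frac{x_i^2}{b_i}.
\end{equation}
The $x_i$ sum to one. They are the target shares of the slots.

\section{Main Results and Discussion}

This section states the results. The proofs of the theorems and of Lemma~\ref{lem:list} are in the Appendix.

\subsection{Universal Lower Bounds}

\begin{theorem}\label{th:lower}
In each of the three CSI models, every policy satisfies
\[
J^\pi\ \ge\ \frac{S^2-W}{2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Round robin attains the bound when the weights are equal and all $p_i=1$.

Lowering the weights cannot increase the cost, so the theorem may also be applied with $w_ip_i$ in place of $w_i$. This gives exactly the bounds $\mathcal L^-$ and $\mathcal L^+$ of \cite[Theorems 1 and 2]{DM}. In effect, those bounds charge the age of a sensor only in its ON slots.

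\subsection{Whittle Index Scheduling Policies}

With CSI, the policy of \cite[Theorem 4]{DM} serves the ON sensor with the largest value of $w_i(X_i+1)(X_i+2)/2$. This policy can be very far from the lower bound.

\begin{theorem}\label{th:index}
Let $m\ge2$. Consider a system with CSI and unit weights, in which $m$ sensors have $p_i=1$ and $m^2$ sensors have $p_i=m^{-2}$. Then $S^2/2=2m^2$ and $W=n=m^2+m$, while the index policy of \cite{DM}, with any tie-breaking rule, costs at least $m^2(m-1)/2$.
\end{theorem}

The proof is in Appendix~\ref{app:index}. Theorem~\ref{th:main} below gives $J^*=O(m^2)$ for this system, so the loss is a factor $\Omega(\sqrt n)$.

The indices in \cite{DM} also need a correction. In their decoupled subproblems, a policy with threshold $k$ makes the age uniform on $\{0,\dots,k\}$ and plays in a fraction $b_i/(k+1)$ of the slots. With playing charge $c$, its cost is $w_ik/2+cb_i/(k+1)$. Equating the costs of thresholds $k$ and $k+1$ gives the index $w_i(k+1)(k+2)/(2b_i)$ for an available sensor. In place of $b_i$, the calculation in \cite{DM} has $2-p_i$ without CSI and $1$ with CSI. We do not analyze the corrected index policy, and nothing below depends on it.

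\subsection{Virtual Clock Scheduling Policies}

Define the remainder
\begin{equation}\label{eq:E}
\mathcal E=W+\sum_{j\in n^-}x_j\min\Big\{S^2x_j^{2/3},\ \frac{P}{p_j}\Big\}.
\end{equation}

\begin{theorem}[Main result]\label{th:main}
In each of the three CSI models, for every $n$ and all $w_i>0$ and $p_i\in(0,1]$, the cost $J^{\mathrm{VC}}$ of Algorithm~\ref{alg} satisfies
\[
\frac{S^2}{2}-\frac W2\ \le\ J^*\ \le\ J^{\mathrm{VC}}\ \le\ \frac{S^2}{2}+250\,\mathcal E .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. We have not optimized the constant.

\begin{corollary}\label{cor}
\begin{enumerate}
\item In a system with CSI, $J^{\mathrm{VC}}\le J^*+251\,W$.
\item If $p_j\ge P/(KW)$ for some $K>0$ and all $j\in n^-$, then $J^{\mathrm{VC}}\le J^*+251(1+K)W$.
\item In every CSI model, if $\epsilon\le1/2$, then $J^{\mathrm{VC}}\le(1+O(\epsilon^{2/3}))J^*$, with an absolute implied constant.
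\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $\mathcal E=W$, and in the second $\mathcal E\le(1+K)W$. For the third, Jensen's inequality gives $\sum_jx_j^{5/3}\le(\sum_jx_j^2)^{2/3}\le\epsilon^{2/3}$, so $\mathcal E\le(\epsilon+\epsilon^{2/3})S^2$.
\end{proof}

The ratio $P/W$ in the second part is the weighted mean of the ON probabilities. We now describe the policy.

\subsubsection{Parameters}
Let $\ns=\{j\in n^-: S^2x_j^{2/3}\le P/p_j\}$. These are the slow sensors, whose long sequences of attempts have to be spread out. Set
\begin{equation}\label{eq:par}
\nu_i=\min\Big\{x_i,\frac{b_i}4\Big\},\qquad
\theta_i=\begin{cases}2\sqrt{\nu_i/b_i},& i\notin\ns,\\ \max\{2\sqrt{\nu_i},\,\nu_i^{1/3}\},& i\in\ns,\end{cases}
\qquad r_i=\frac{\nu_i}{\theta_i},\qquad \tau_i=\frac1{q_i\nu_i}.
\end{equation}
Since $2\sqrt{\nu_i/b_i}\le\theta_i\le1$ for every sensor, we have
\begin{equation}\label{eq:r}
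r_i\le\tfrac12\sqrt{\nu_ib_i}\le\tfrac14b_i .
\end{equation}

The scheduler keeps a continuous virtual time, in which each sensor is asleep or awake. An awake sensor makes attempts at rate $r_i$. After a delivery it sleeps for exactly $(1-\theta_i)\tau_i$ units. Its mean time between deliveries is then $\tau_i$, it is awake a fraction $\theta_i$ of the time, and its mean attempt rate is $\nu_i$.

\subsubsection{Realizing the attempts}
Each virtual attempt will occupy one real slot. A sensor must be available when it is selected, so we need some idle slots as slack. For the current set of awake sensors, define
\[
R=\sum_{i\text{ awake}}r_i,\qquad Q=\sum_{i\text{ awake}}\frac{r_i^2}{b_i},\qquad
D=\psi(R,Q)=\begin{cases}1/4,&R<1/2,\\ \min\{1/4,\,64Q^2\},&R\ge1/2.\end{cases}
\]
Idle events occur at rate $D$. The next lemma shows that this slack is enough.

\begin{lemma}\label{lem:list}
For every set of awake sensors, there is a distribution on ordered lists of distinct awake sensors with the following property. If a list is drawn independently of the channels, then each awake sensor $i$ is the first available sensor on the list with probability exactly $r_i/(R+D)$.
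\end{lemma}

The proof is in Appendix~\ref{app:list}. Algorithm~\ref{alg} gives the complete policy. It never reads the ages $X_i(t)$.

\begin{algorithm}
\SetKwInOut{Input}{input}
\Input{$w_i$, $p_i$ and the sets $n^+$, $n^-$}
Compute the parameters in \eqref{eq:par}\;
Independently for each $i$, start awake with probability $\theta_i$, and otherwise start asleep with remaining sleep uniform on $[0,(1-\theta_i)\tau_i]$\;
\For{slots $t=1,2,\dots$}{
Advance virtual time to the next ring of a random clock with instantaneous rate $R+D$, waking sensors and updating the rate as sleep periods end\;
Draw a list as in Lemma~\ref{lem:list}\;
Schedule its first available sensor, or idle if it has none\;
If sensor $i$ delivers, put it to sleep for $(1-\theta_i)\tau_i$ virtual time units\;
}
\caption{Virtual clock (VC) policy}\label{alg}
\end{algorithm}

\subsection{Tightness of the Remainder}

The round robin example has $|J^*-S^2/2|=W/2$, so a remainder of order $W$ is needed even with CSI. Our last result shows that the second term of \eqref{eq:E} is needed as well.

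\begin{theorem}\label{th:sharp}
Let $m\ge10^6$. Consider a system without CSI that has $m$ sensors with $w_i=p_i=1$, and one sensor with $w_0=m$ and $p_0=m^{-3}$. Then $W=2m$, $\mathcal E=\Theta(m^{7/6})$, and
\[
J^*\ \ge\ \frac{S^2}{2}+\frac{m^{7/6}}8-5m .
\]
Hence $J^*-S^2/2=\Theta(\mathcal E)=\Theta(n^{1/6}W)$ as $m\to\infty$. In particular, the exponent $2/3$ in \eqref{eq:E} cannot be increased, whatever constant replaces $250$ in Theorem~\ref{th:main}.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. It quantifies a conflict faced by the weak sensor. If its attempts are concentrated, they disturb the regular service of the other sensors. If they are spread out, its own deliveries become irregular.

\section{Discussion: CSI vs No CSI}

Suppose that $W/S^2$ is small. Without CSI, the leading term of the optimum is $\frac12(\sum_i\sqrt{w_i})^2$, and neither this term nor the target shares depend on the channels. This gives a precise form to the argument of \cite{DM} that CA-AoI does not divert resources to sensors with poor channels. Acquiring CSI for sensor $i$ reduces $S$ by $\sqrt{w_i}(1-\sqrt{p_i})$. To leading order, a limited CSI budget is therefore best spent on the sensors for which this quantity is largest, as long as $W/S^2$ stays small.

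Our guarantees are additive. They give no useful ratio when $S^2$ is comparable to $W$ or smaller, as happens when one sensor dominates $S$. Also, Theorem~\ref{th:sharp} shows tightness on one family of systems. We do not claim that $\mathcal E$ is the order of the remainder in every system.

\section{Conclusions}

For independent i.i.d.\ ON-OFF channels, we showed that the minimum weighted CA-AoI is $S^2/2+O(\mathcal E)$ in all three CSI models, and we gave a policy that attains this accuracy. With CSI and normalized weights, the error is an absolute constant. Without CSI it can grow with the number of sensors, and the exponent in our remainder is the best possible. The best additive constant with CSI remains open.

\appendix

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

Take any interval of slots in which sensor $i$ has $N$ ON slots and $M$ deliveries. Cutting after each delivery splits the ON slots into $M+1$ runs, the last of which may be empty. In a run of length $l$, the ages are at least $0,1,\dots,l-1$. By convexity,
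\begin{equation}\label{eq:path}
\sum_t\Lambda_i(t)X_i(t)\ \ge\ \frac{N^2}{2(M+1)}-\frac N2 .
\end{equation}
Apply this to slots $1,\dots,T$, and write $M_i$ for the number of deliveries. The state $\Lambda_i(t)$ is independent of $X_i(t)$, so the left side has expectation $p_i\sum_t\E X_i(t)$. The right side is jointly convex in $(N,M)$, and $\E N=p_iT$. Hence
\begin{equation}\label{eq:one}
\frac1T\sum_{t=1}^T\E X_i(t)\ \ge\ \frac{p_iT}{2(\E M_i+1)}-\frac12 .
\end{equation}
Let $u_i=T^{-1}\sum_t\E a_i(t)$, so that $\sum_iu_i\le1$. We have $\E M_i\le q_iTu_i$. This is immediate for $i\in n^+$, and for $i\in n^-$ it holds because $a_i(t)$ is independent of $\Lambda_i(t)$. By the Cauchy--Schwarz inequality,
\[
\frac1T\sum_{t=1}^T\sum_iw_i\E X_i(t)\ \ge\ \sum_i\frac{w_ib_i}{2\big(u_i+1/(q_iT)\big)}-\frac W2\ \ge\ \frac{S^2}{2\big(1+\sum_i1/(q_iT)\big)}-\frac W2 .
\]
Let $T\to\infty$. \qed

\subsection{Proof of Theorem \ref{th:index}}\label{app:index}

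Here $S=m+m^2\cdot m^{-1}=2m$. With unit weights, the policy serves an ON sensor of largest age. In any slot $t\ge m$, one of the $m$ reliable sensors has not been served in the previous $m-1$ slots. That sensor is ON and has age at least $m-1$.

Every delivery from slot $m$ onwards therefore closes a run of at least $m$ ON slots. It follows that $\E M_i\le m+p_iT/m$ for every $i$. By \eqref{eq:one}, each of the $m^2$ unreliable sensors has long-run average age at least $(m-1)/2$. \qed

\subsection{Proof of Lemma \ref{lem:list}}\label{app:list}

We use the following theorem of Edmonds \cite{Edmonds}. Let $f$ be a nondecreasing submodular function on the subsets of a finite set, with $f(\emptyset)=0$. To each list $(i_1,\dots,i_k)$ of distinct elements, $k\ge0$, associate the vector whose coordinate $i_l$ is $f(\{i_1,\dots,i_l\})-f(\{i_1,\dots,i_{l-1}\})$ and whose other coordinates are zero. Then every $y\ge0$ with $\sum_{i\in B}y_i\le f(B)$ for all $B$ is a convex combination of these vectors.

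Take $f(B)=1-\prod_{i\in B}(1-b_i)$, the probability that $B$ contains an available sensor. This function is nondecreasing and submodular. The vector of a list gives the probability that each sensor is the first available one on it. It remains to check the constraints for $y_i=r_i/(R+D)$.

Fix a nonempty set $B$ of awake sensors, and put $r=\sum_{i\in B}r_i\le R$ and $\beta=\sum_{i\in B}b_i$. Since $f(B)\ge1-e^{-\beta}$, it suffices to prove
\begin{equation}\label{eq:feas}
r+\frac{r}{e^\beta-1}\ \le\ R+D .
\end{equation}
By \eqref{eq:r}, $r/(e^\beta-1)\le r/\beta\le1/4$. This proves \eqref{eq:feas} when $D=1/4$.

Otherwise $R\ge1/2$ and $D=64Q^2$. If $r\le1/4$, the left side of \eqref{eq:feas} is at most $1/2\le R$. If $r>1/4$, we use $r^2\le\beta Q$, which is the Cauchy--Schwarz inequality, together with $e^\beta-1\ge\beta^2$. These give $r/(e^\beta-1)\le Q^2/r^3\le64Q^2=D$. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

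In view of Theorem~\ref{th:lower}, only the last inequality needs proof. Put
\[
\kappa=\sum_{j\in\ns}x_j^{5/3}\le1,\qquad \mu=\sum_{j\in n^-\setminus\ns}\frac{x_j}{p_j},\qquad \Delta=\min\{1/4,\,104\epsilon\},
\]
so that $\mathcal E=W+\kappa S^2+\mu P$. We will use
\begin{equation}\label{eq:basic}
1-\epsilon\le\sum_i\nu_i\le1,\qquad \sum_i\nu_i^2\le\epsilon,\qquad \sum_i\frac{\nu_ir_i}{b_i}\le\frac12\sum_i\nu_i\sqrt{\frac{\nu_i}{b_i}}\le\frac{\sqrt\epsilon}2 .
\end{equation}
The first follows from \eqref{eq:x} and $x_i-b_i/4\le x_i^2/b_i$. The second follows from \eqref{eq:x} and $b_i\le1$. The third uses \eqref{eq:r} and the Cauchy--Schwarz inequality.

\subsubsection{The virtual process}
Call each ring of the clock an \emph{event}, so that event $t$ corresponds to slot $t$. By Lemma~\ref{lem:list}, an awake sensor $i$ makes attempts at rate $r_i$, whatever the states of the other sensors. Each attempt succeeds independently with probability $q_i$. Thus the sensors evolve \emph{independently} in virtual time. Given their trajectories, the idle events form a Poisson process with rate $D$.

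A \emph{cycle} of sensor $i$ runs from just after one delivery up to and including the next. Its length $L$ is $(1-\theta_i)\tau_i$ plus an exponential variable of mean $\theta_i\tau_i$. Its number of attempts $A$ is geometric with mean $1/q_i$. Therefore
\begin{equation}\label{eq:cycle}
\E L=\tau_i,\qquad \E L^2=(1+\theta_i^2)\tau_i^2,\qquad \E[AL]\le\sqrt{\E A^2\,\E L^2}\le\frac{2\tau_i}{q_i}.
\end{equation}
The initialization makes the virtual process stationary. For the analysis, we extend it to negative times by drawing its past conditionally on its initial state.

At any event, let $Y_i$ be the number of earlier events that came after the preceding delivery of sensor $i$ and were not attempts of $i$. Write $Y_i(t)$ for its value at event $t$. Let $\mathcal V$ be the $\sigma$-field of the whole virtual process.

\begin{lemma}\label{lem:age}
$\E[X_i(t)\mid\mathcal V]\le p_iY_i(t)$.
\end{lemma}
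\begin{proof}
Consider a slot $s$ in which $i$ is not scheduled. Condition on the virtual history up to and including event $s$ and its outcome, and on the list drawn in that slot. If $i$ is on the list and was passed over, then $\Lambda_i(s)=0$. Otherwise its channel was not examined, and it is ON with probability $p_i$. Given the virtual history, the later virtual process is independent of the list and the channel states of slot $s$. Hence $\Prob(\Lambda_i(s)=1\mid\mathcal V)\le p_i$.

The age $X_i(t)$ is the sum of $\Lambda_i(s)$ over a $\mathcal V$-measurable set of at most $Y_i(t)$ such slots.
\end{proof}

\subsubsection{Counting events}
We first show that idle events are rare, using a bound that does not involve a given sensor $i$. Let $R_{-i}$ and $Q_{-i}$ be the sums $R$ and $Q$ with sensor $i$ omitted, and put
\[
D_i=\psi\big(R_{-i},\,Q_{-i}+\nu_i/4\big).
\]
The function $\psi$ is nonincreasing in its first argument and nondecreasing in its second, and $r_i^2/b_i\le\nu_i/4$. So $D\le D_i\le1/4$.

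\begin{lemma}\label{lem:idle}
At any fixed virtual time, $\E D_i\le\Delta$.
\end{lemma}
\begin{proof}
Since $D_i\le1/4$, we may assume that $\epsilon\le1/64$. The sensors are awake independently, with probabilities $\theta_j$. By \eqref{eq:r} and \eqref{eq:basic}, the variable $Q_{-i}+\nu_i/4$ has mean at most $3\sqrt\epsilon/4$ and variance at most $\sum_j(\nu_j/4)^2\le\epsilon/16$. Its second moment is thus at most $5\epsilon/8$.

Next, $R_{-i}$ is a sum of independent nonnegative variables. Its mean is at least $1-\epsilon-\sqrt\epsilon\ge3/4$. The second moments of its terms sum to at most $\sum_j\nu_jr_j\le\sqrt\epsilon/2$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, every $\lambda>0$ satisfies
\[
\Prob(R_{-i}<1/2)\le e^{\lambda/2}\,\E e^{-\lambda R_{-i}}\le\exp\Big(-\frac\lambda4+\frac{\lambda^2\sqrt\epsilon}{4}\Big).
\]
For $\lambda=1/(2\sqrt\epsilon)$, this is $\exp(-1/(16\sqrt\epsilon))\le256\epsilon$, because $e^{-z}\le z^{-2}$. Hence $\E D_i\le\frac14\cdot256\epsilon+64\cdot\frac58\epsilon=104\epsilon$.
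\end{proof}

\begin{lemma}\label{lem:var}
Let $N_j(c)$ be the number of attempts of sensor $j$ in the virtual interval $(0,c]$. Then $\E N_j(c)=\nu_jc$ and
\[
\Var N_j(c)\le\min\{3\nu_jc/q_j,\ \ \nu_jc+\nu_jr_jc^2\}.
\]
\end{lemma}
\begin{proof}
The mean follows from stationarity. Let $h(s)$ be the supremum, over starting states, of the expected number of attempts in time $s$. Counting pairs of attempts by their earlier member gives
\[
\E[N_j(c)(N_j(c)-1)]\le2\nu_j\int_0^ch(s)\,ds .
\]
The bound $h(s)\le r_js$ gives the second estimate.

For the first, note that from any state the expected time to the next delivery is at most $\tau_j$. By Wald's identity, the expected number of cycles completed within time $s$ of a delivery is then at most $s/\tau_j$. So from any state the expected number of deliveries in time $s$ is at most $1+s/\tau_j$. This expectation is $q_j$ times the expected number of attempts, so $h(s)\le1/q_j+\nu_js$. It follows that $\Var N_j(c)\le\nu_jc+2\nu_jc/q_j$.
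\end{proof}

Represent the idle events as the points $(u,z)$ with $z\le D(u)$ of a unit-rate Poisson process on $\mathbb R\times[0,1/4]$ that is independent of the sensors. Let $I_i(c)$ count its points with $0<u\le c$ and $z\le D_i(u)$, and put
\[
G_i(c)=I_i(c)+\sum_{j\ne i}N_j(c).
\]
This is an upper bound on the number of events in $(0,c]$ that are not attempts of $i$. The process $G_i$ has stationary increments and is independent of the trajectory of sensor $i$.

\begin{lemma}\label{lem:G}
$\E G_i(c)\le(1+\Delta)c$ and $\E G_i(c)^2\le(1+3\Delta+2\kappa)c^2+7(1+\mu)c$.
\end{lemma}
\begin{proof}
The first claim follows from Lemmas \ref{lem:idle} and \ref{lem:var}. Given the sensors, $I_i(c)$ is Poisson with mean $\int_0^cD_i(u)\,du\le c/4$. So $\E I_i(c)^2\le\Delta c(1+c/4)$.

Apply the second estimate of Lemma~\ref{lem:var} to the sensors in $\ns$ and the first to all others. By independence,
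\[
\Var\sum_{j\ne i}N_j(c)\le3(1+\mu)c+\kappa c^2 .
\]
The variance of a sum of two variables is at most twice the sum of their variances. Thus
\[
\E G_i(c)^2\le(1+\Delta)^2c^2+2\Delta c(1+c/4)+6(1+\mu)c+2\kappa c^2 ,
\]
and the claim follows from $\Delta\le1/4$.
\end{proof}

\subsubsection{Cost per unit of virtual time}
Let $Z_i(c)$ be the sum of $Y_i$ over the events in $(0,c]$. By stationarity, $\E Z_i(c)=\zeta_ic$ for a constant $\zeta_i$. By the cycle formula for stationary point processes \cite[Chapter 1]{BB}, $\zeta_i$ equals $1/\tau_i$ times the expected sum of $Y_i$ over a typical cycle of sensor $i$.

If a cycle contains $A$ attempts of $i$ and $G$ other events, this sum is at most $G^2/2+AG$. Place the start of the cycle at time zero. Then $G\le G_i(L)$. Since $G_i$ is independent of sensor $i$, it keeps its stationary law and is independent of $(A,L)$. Lemma~\ref{lem:G} and \eqref{eq:cycle} give
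\begin{equation}\label{eq:zeta}
\zeta_i\le\frac{\tau_i}2(1+\theta_i^2)(1+3\Delta+2\kappa)+\frac72(1+\mu)+\frac5{2q_i}.
\end{equation}

We have $w_ip_i\tau_i=w_ib_i/\nu_i\le S^2x_i+4w_i$. If $\theta_i=2\sqrt{\nu_i/b_i}$, then $w_ip_i\tau_i\theta_i^2=4w_i$. Otherwise $i\in\ns$ and $\theta_i=\nu_i^{1/3}>2\sqrt{\nu_i}$. In that case $\nu_i<1/64$, so $\nu_i=x_i$ and $w_ip_i\tau_i\theta_i^2=S^2x_i^{5/3}$. Hence
\[
\sum_iw_ip_i\tau_i(1+\theta_i^2)\le(1+\kappa)S^2+8W .
\]
Also $1+3\Delta+2\kappa\le15/4$ and $(1+\kappa)(1+3\Delta+2\kappa)\le1+3\Delta+6\kappa$. Multiply \eqref{eq:zeta} by $w_ip_i$ and sum, using $P\le W$ and $\sum_iw_ip_i/q_i\le W$. This yields
\begin{equation}\label{eq:total}
\sum_iw_ip_i\zeta_i\le\frac{S^2}2+\frac32\Delta S^2+21W+3\kappa S^2+\frac72\mu P .
\end{equation}

\subsubsection{Returning to real time}
Let $v=\max\{1/4,\sum_i\nu_i\}$ and fix $0<v'<v$. The total event rate $R+D$ is always at least $1/4$. Moreover, the attempts of sensor $i$ form a delayed renewal process of rate $\nu_i$, whose delay and gaps have exponential tails. By Chernoff's bound, the probability that $(0,T/v']$ contains fewer than $T$ events decays exponentially in $T$. On that event, $\sum_{t\le T}X_i(t)\le T^2$. On its complement we use Lemma~\ref{lem:age}, and obtain
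\[
\sum_{t=1}^T\E X_i(t)\le p_i\,\E Z_i(T/v')+o(1)=\frac{p_i\zeta_iT}{v'}+o(1).
\]
Letting $T\to\infty$ and then $v'\uparrow v$ shows that $J^{\mathrm{VC}}\le v^{-1}\sum_iw_ip_i\zeta_i$.

By \eqref{eq:basic}, $1/v\le\min\{4,1+4\epsilon\}$, and so $\Delta/v\le\Delta+4\epsilon\Delta\le105\epsilon$. Since $\epsilon S^2=W$, inequality \eqref{eq:total} gives
\[
J^{\mathrm{VC}}\le\frac{S^2}2+(2+158+84)W+12\kappa S^2+14\mu P\le\frac{S^2}2+250\,\mathcal E .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

Here $S=m+\sqrt m$. In \eqref{eq:E}, sensor $0$ contributes $S^{1/3}m^{5/6}$, and the reliable sensors together contribute at most $P\le2m$. So $\mathcal E=\Theta(m^{7/6})$. With a larger exponent in place of $2/3$, the remainder would be $o(m^{7/6})$. Given Theorem~\ref{th:main}, it therefore suffices to prove the lower bound on $J^*$.

Divide all weights by $m^2$, and put $\rho=m^{-1/2}$ and $d=\rho^{1/3}\le1/10$. Sensor $0$ now has weight $\rho^2$, and $S=1+\rho$. Write $X(t)$ and $a(t)$ for the age and action of sensor $0$. Set $g=\rho(1+d^2/8)$, and for integers $k\ge0$ define
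\[
y(k)=\frac g\rho-\rho k,\qquad \xi(k)=\frac12\max\{d^2-y(k)^2,\,0\},\qquad \phi(k,a)=a\Big(\frac12+\xi(k)\Big)-\frac{\xi(k)^2}2 .
\]
The function $\phi$ will bound from below the extra cost that sensor $0$ imposes on the others.

\subsubsection{The reliable sensors}
Split time into blocks of $m^2$ slots. Suppose that sensor $0$ is scheduled in a fraction $u$ of a block. The reliable sensors then make at most $(1-u)m^2$ deliveries in it. By \eqref{eq:path} and the Cauchy--Schwarz inequality, their weighted cost per slot in this block is at least
\[
\frac1{2(1-u+1/m)}-\frac1{2m}\ \ge\ \frac{1+u+u^2}2-\frac7{2m}.
\]
For the inequality, keep three terms of the series $\sum_{l\ge0}u^l(1+1/m)^{-l-1}$ and use $(1+1/m)^{-l-1}\ge1-(l+1)/m$.

Let $k$ be the age of sensor $0$ at the start of the block. Since $u^2/2\ge u\xi(k)-\xi(k)^2/2$, the quantity $(u+u^2)/2$ is at least the block average of $\phi(k,a(t))$. The age stays equal to $k$ throughout the block, except with probability at most $m^2p_0=1/m$. Changing the first argument of $\phi$ changes its value by at most one. So whenever $m^2$ divides $T$, the expected average cost of the whole system over $T$ slots is at least
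\begin{equation}\label{eq:block}
\frac12-\frac9{2m}+\frac1T\sum_{t=1}^T\E\big[\rho^2X(t)+\phi(X(t),a(t))\big].
\end{equation}

\subsubsection{The weak sensor}
Define
\[
F(k)=\sum_{j=0}^{k-1}\Big(g-\rho^2j+\frac{\xi(j)^2}2\Big).
\]
Then $F(0)=0$, and $F$ is bounded above because its increments are eventually negative. We claim that for all $k\ge0$,
\begin{align}
\rho^2k+\phi(k,0)+F(k+1)-F(k)&=g,\label{eq:passive}\\
\rho^2k+\phi(k,1)-F(k)&\ge g.\label{eq:active}
\end{align}
Equation \eqref{eq:passive} is the definition of $F$. For \eqref{eq:active}, note first that
\[
\sum_{j=0}^{k-1}(g-\rho^2j)=\frac{g^2}{2\rho^2}-\frac{y(k)^2}2+\frac{\rho^2k}2,\qquad \frac{g^2}{2\rho^2}=\frac12+\frac{d^2}8+\frac{d^4}{128}.
\]
At most $2d/\rho+1$ integers $j$ have $\xi(j)>0$, and $\xi\le d^2/2$. Thus $\sum_{j\ge0}\xi(j)^2/2\le d^2/4+d^4/8$. Finally, $\xi(k)+y(k)^2/2\ge d^2/2$. The left side of \eqref{eq:active} is therefore at least
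\[
\frac{d^2}2-\frac{d^2}8-\frac{d^4}{128}-\frac{d^2}4-\frac{d^4}8\ \ge\ \frac{d^2}8-\frac{d^4}4\ \ge\ d^3\Big(1+\frac{d^2}8\Big)=g,
\]
where the last inequality uses $d\le1/10$.

Sensor $0$ has no CSI, so $\Lambda_0(t)$ is independent of $(X(t),a(t))$. Hence \eqref{eq:passive} and \eqref{eq:active} imply, for every policy, that
\[
\E\big[\rho^2X(t)+\phi(X(t),a(t))\big]+\frac1{p_0}\E\big[F(X(t+1))-F(X(t))\big]\ge g .
\]
Sum over $t$. Since $F$ is bounded above, the time average in \eqref{eq:block} has lower limit at least $g$. The scaled system thus satisfies
\[
J^*\ge\frac12+\rho+\frac{\rho^{5/3}}8-\frac9{2m}=\frac{S^2}2+\frac{m^{-5/6}}8-\frac5m .
\]
Multiplying the weights by $m^2$ gives the stated bound. \qed

\end{document}
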